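\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp Asymptotics for Remedians\\ of Every Width and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The remedian of width $b$ and depth $k$ reduces $n=b^{k}$ observations to one by taking medians of blocks of $b$ values, $k$ times over. \citet{Labo} showed that the standardized (mean, median, remedian, remedian rank) vector is asymptotically normal when $k$ is fixed and $b\to\infty$. Under the same hypotheses we approximate this vector by an explicit law, with an error bound that holds for every $k\ge2$ and every odd $b\ge3$ and that vanishes however $n$ tends to infinity. Given a third moment, the Kolmogorov distance to normality has exact order $1/b$, uniformly in $k$, and the distance to Labo's limit has exact order $\min(1,k/b)$. The main step is a local limit theorem for the rank with an explicit second-order term. We also extend the normal limit to random vectors, uniformly in $k$. Its covariance is an iterated arcsine, which disproves and corrects Labo's two conjectures on remedians run in parallel.
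\end{abstract}

\section{Introduction}

The \emph{remedian} of \citet{RB90} estimates the median of a data stream while storing very little of it. Given an odd width $b$ and a depth $k$, it treats $n=b^{k}$ inputs as follows:
\begin{enumerate}
\item The inputs are split into consecutive blocks of $b$ values, and each block is replaced by its median.
\item The same is done to the resulting medians, and so on for $k$ rounds.
\item The one surviving value is the estimate. Its position in the sorted sample is the \emph{remedian rank} $R$.
\end{enumerate}
Each round needs one buffer, so $kb$ memory cells suffice. The case $k=1$ is the sample median, and $(k,b)=(2,3)$ is the ninther of \citet{T78}.

\subsection{How Normal is the Remedian?}

There are three ways to let $n$ grow, and they have been studied separately.
\begin{description}
\item[Wide] For $k$ fixed and $b\to\infty$, the remedian is asymptotically normal, with $(\pi/2)^{k-1}$ times the asymptotic variance of the sample median.
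\item[Deep] For $b$ fixed and $k\to\infty$, it has a non-normal limit that depends on $b$.
\item[Wide and deep] For $k,b\to\infty$, it is again asymptotically normal.
\end{description}
A user has a single pair $(k,b)$, and these statements do not say which limit to trust or how large the error is. We give one approximation that covers all pairs and that describes the mean, median, remedian and rank jointly.

\subsection{Previous Work}

\citet{RB90} found the deep limit of the remedian. \citet{CL93} and \citet{CC05} treated the wide and deep regime. In the language of Boolean functions, the remedian of uniform variables is the time at which iterated majority flips. In that setting \citet{AS17} determined the tails of the deep limit and showed that it approaches a normal law as $b\to\infty$. \citet{CH13} analyzed the rank at fixed width, both combinatorially and asymptotically; to our recollection the weak limit of the rank for $b=3$ is credited to S.~Janson. We claim none of these univariate weak limits as new.

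The closest work is \citet{Labo}. Its main result, Theorem 3.6, is the joint normal limit of the mean, median, remedian and rank for fixed $k$, without a rate. Its Conjectures 4.2 and 4.5 propose limits for remedians run in parallel on the components of random vectors and on several quantiles. We know of no joint limit theorem with $k$ unbounded, no sharp rate for the joint law, no local limit theorem for the rank, and no resolution of the conjectures.

Several of our tools are classical. We write a conditional probability as a ratio of Fourier integrals, as in \citet{Bar38}, and evaluate it at a saddle point. We use pivotal coordinates, noise stability and Sheppard's arcsine formula, for which see \citet{OD14}. The noise stability of iterated majority was studied by \citet{MO03}. Gaussian orthant probabilities also govern the coordinatewise median of means \citep{TLMC21}, which is a one-layer analogue of our Section~\ref{sec:general}.

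\subsection{Our Contributions}

Theorem~\ref{thm:main}, our main result, turns Labo's theorem into a finite-sample bound valid for all $(k,b)$. Corollary~\ref{cor:normal} deduces the exact order of the normal approximation error. It follows that the vector is asymptotically normal if and only if $b\to\infty$, and that Labo's covariance matrix is the right one if and only if $k=o(b)$. These results rest on Theorem~\ref{thm:local}, an expansion of the individual probabilities $\Pr(R=r)$. Theorem~\ref{thm:vector} extends the joint normal limit to vector data and settles both conjectures in the negative.

Section~\ref{sec:prelim} fixes assumptions and describes the approximating law. Section~\ref{sec:scalar} treats scalar data, Section~\ref{sec:general} treats vectors and multiple quantiles, and Section~\ref{sec:conc} discusses what remains open. The longer proofs are in the appendices. Table~\ref{tab:notation} collects notation.

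\begin{table}[t]
\centering
\begin{tabular}{rl}
\hline
\textsc{Symbol} & \textsc{Meaning}\\
\hline
$b=2m+1\ge3$, $k\ge2$ & width and depth\\
$n=b^{k}$, $h=(n+1)/2$ & sample size and rank of the sample median\\
$\phi$, $\Phi$, $Z$ & standard normal density, CDF and variable\\
$H_2,\ H_3,\ H_4$ & $y^2-1,\ \ y^3-3y,\ \ y^4-6y^2+3$\\
$P_\lambda$ & $\lambda^2H_4+6\lambda H_2$, so that $P_1(y)=y^4-3$\\
$\kappa$ & $(\pi-3)/(12b)$\\
$\tau_k^2$, $\bar\tau_k^2$ & $(\pi/2)^{k-1}$ and $(\pi/2)^{k-1}-1$\\
$\dK$ & supremum distance between (multivariate) CDFs\\
$x\asymp y$ & $cy\le x\le Cy$\\
\hline
\end{tabular}
\caption{Notation. The positive constants $c$, $C$, and those implied by $O(\cdot)$, may change from line to line and never depend on $k$ or $b$. They may depend on $F$ in statements that involve $F$, and are otherwise absolute.}
\label{tab:notation}
\end{table}

\section{Preliminaries}\label{sec:prelim}

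This section states our assumptions, introduces a scale that is correct for all $(k,b)$, and compares the deep limit with the normal law.

\subsection{Assumptions}

Let $X_1,\dots,X_n$ be i.i.d.\ with CDF $F$, mean $\mu$ and median $\bar\mu$. For scalar data we assume that
\begin{equation}\label{eq:assume}
\sigma^2\coloneqq\mathrm{Var}(X_1)<\infty,\text{ and $F$ has a positive Lipschitz density $f$ near }\bar\mu.
\end{equation}
The hypotheses of Theorem 3.6 of \citet{Labo} imply (\ref{eq:assume}). Put
\[
\eta\coloneqq\E|X_1-\bar\mu|,\qquad
\delta_n\coloneqq\E\min\left\{|X_1-\bar\mu|^2,\ n^{-1/2}|X_1-\bar\mu|^3\right\}.
\]
Then $\delta_n\to0$ by dominated convergence, and $\delta_n=O(n^{-1/2})$ if $\E|X_1|^3<\infty$.

We write $X_i=F^{-1}(U_i)$ with $U_i$ i.i.d.\ uniform on $(0,1)$ and rank the observations by the $U_i$, which breaks any ties at random. The remedian is $X_{(R)}$. Since $R$ is a function of the ranks, its law does not depend on $F$, and it is independent of the order statistics.

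\subsection{The Remedian's Distribution}

Define the odd polynomial
\[
\psi(x)\coloneqq\theta\int_0^x(1-t^2)^m\,dt,\qquad\theta\coloneqq b\binom{2m}{m}4^{-m},
\]
and let $\psi_j$ be its $j$th iterate. The majority of $b$ i.i.d.\ signs with mean $x$ has mean $\psi(x)$. Hence, as in \citet{RB90},
\begin{equation}\label{eq:cdf}
\Pr(2U_{(R)}-1\le x)=\tfrac12\{1+\psi_k(x)\},\qquad|x|\le1.
\end{equation}
Our scale parameters are
\[
a\coloneqq\frac{m}{\theta^2-1},\qquad
\tau^2\coloneqq\frac1{2a}\left(\frac b{\theta^2}\right)^k,\qquad
\bar\tau^2\coloneqq\tau^2-1,
\]
and our errors are measured by
\[
\eps\coloneqq\frac1{b\tau^2},\qquad\omega\coloneqq\frac\tau{\sqrt n}=\frac{\theta^{-k}}{\sqrt{2a}}.
\]

\begin{fact}\label{fact:const}
The following hold.
\begin{enumerate}
\item $2/\pi<\theta^2/b\le3/4$, and $\log\frac{\pi\theta^2}{2b}=\frac1{2b}+O(b^{-2})$. This logarithm is $\asymp1/b$.
\item $4/9\le a\le4/5$, and $4a/\pi=1+6\kappa+O(b^{-2})$.
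\item $\frac58(4/3)^k\le\tau^2\le\frac98(\pi/2)^k$. In particular $\tau^2\ge10/9$ and $\tau^2/10\le\bar\tau^2\le\tau^2$. For fixed $k$, $\tau\to\tau_k$ as $b\to\infty$.
\item $n^{-1/2}\le\omega\le C/(b\tau)$, so that $\omega^2\le C\eps/b$.
\end{enumerate}
\end{fact}

\begin{proof}
Replacing $b$ by $b+2$ multiplies $\theta$ by $(b+2)/(b+1)$, and so multiplies $\theta^2/b$ by $1-(b+1)^{-2}$. The ratio $\theta^2/b$ equals $3/4$ at $b=3$ and tends to $2/\pi$ by Wallis's formula. Thus $\log\frac{\pi\theta^2}{2b}=-\sum_{j\ge0}\log\{1-(b+1+2j)^{-2}\}$, which gives part 1.

The same recursion gives $\theta^2\ge1+5m/4$ by induction, since $(5m+4)(4m+5)\ge20(m+1)^2$. So $a\le4/5$, while $a\ge4m/(3b)\ge4/9$. Substituting $\theta^2=\frac2\pi(b+\frac12)+O(1/b)$ into the definition of $a$ completes part 2. Part 3 follows from parts 1 and 2. Part 4 holds because $b\tau\omega\le C(\pi/(2\sqrt b))^{k-2}$ and $\pi<2\sqrt3$.
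\end{proof}

\subsection{The Deep Limit}

Since $\psi(0)=0$ and $\psi'(0)=\theta>1$, the Koenigs--Poincar\'e theorem \citep[\S8]{M06} provides an entire function $L$ with
\[
L(\theta z)=\psi(L(z)),\qquad L(0)=0,\qquad L'(0)=1.
\]
Let $\Lambda$ be its local inverse at $0$. Then $\psi_k(z)=L(\theta^k\Lambda(z))$ near $0$, and so $L_j(z)\coloneqq\psi_j(\theta^{-j}z)\to L(z)$ locally uniformly on $\mathbb C$. Lemma~\ref{lem:real} shows that $L$ increases from $-1$ to $1$ on $\R$. Therefore
\[
q(w)\coloneqq\frac1{2\sqrt{2a}}\,L'\!\left(\frac w{\sqrt{2a}}\right)
\]
is an even probability density. Let $W_b$ have density $q$. Up to scale, this is the deep limit of \citet{RB90}. Near $0$ we have
\begin{equation}\label{eq:psiq}
\psi_k'(z)=\frac2\omega\,q\!\left(\frac{\Lambda(z)}\omega\right)\Lambda'(z).
\end{equation}
We need to control $q$ off the real axis, uniformly in $b$.

\begin{lemma}\label{lem:strip}
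Let $D\coloneqq q-\phi\,(1+\kappa P_1)$. There is an absolute $c_0>0$ such that, for $j=0,1,2$, $x\in\R$ and real $|v|\le c_0\sqrt b$,
\[
|D^{(j)}(x+iv)|\le Cb^{-2}e^{-c|x|+0.54v^2},\qquad
|q^{(j)}(x+iv)|\le Ce^{-c|x|+0.54v^2}.
\]
Moreover $\Lambda(z)=z+O(|z|^3)$ and $\Lambda'(z)=1+O(|z|^2)$ on a disc about $0$ of absolute radius, on which (\ref{eq:psiq}) holds.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:strip}.
\end{proof}

\section{Approximation for Every Width and Depth}\label{sec:scalar}

Section~\ref{sub:uni} expands the law of the rank. Section~\ref{sub:multi} uses that expansion to approximate the joint law, and Section~\ref{sub:sharp} gives matching lower bounds.

\subsection{Univariate Approximation: The Remedian's Rank}\label{sub:uni}

Put
\[
\Delta\coloneqq\frac2{\bar\tau\sqrt n},\qquad y_r\coloneqq\Delta(r-h),\qquad\lambda\coloneqq\frac{\tau^2}{\bar\tau^2}\in(1,10].
\]

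\begin{theorem}\label{thm:local}
For all $k\ge2$, odd $b\ge3$ and $r\in\mathbb Z$,
\begin{equation}\label{eq:local}
\frac{\Pr(R=r)}\Delta=q(y_r)+\kappa\phi(y_r)\{P_\lambda(y_r)-P_1(y_r)\}+O\!\left(\frac{e^{-c|y_r|}}{b^2\tau^2}\right).
\end{equation}
In particular,
\begin{align}
\Pr(R=r)/\Delta&=q(y_r)+O(\eps e^{-c|y_r|}),\label{eq:localq}\\
\Pr(R=r)/\Delta&=\phi(y_r)\left\{1+\frac{\pi-3}{12b}P_\lambda(y_r)\right\}+O(b^{-2}e^{-c|y_r|}).\label{eq:localphi}
\end{align}
\end{theorem}

\begin{proof}
Appendix~\ref{app:local} proves (\ref{eq:local}). Then (\ref{eq:localq}) follows from $\lambda-1=\bar\tau^{-2}$, and (\ref{eq:localphi}) follows from Lemma~\ref{lem:strip}.
\end{proof}

Because the errors decay in $y_r$, they can be summed.

\begin{corollary}
Uniformly in $k\ge2$,
\begin{align*}
\sum_{r\in\mathbb Z}|\Pr(R=r)-\Delta\phi(y_r)|&=\frac{\pi-3}{12b}\,\E|P_\lambda(Z)|+O(b^{-2}),\\
\mathrm{Var}(R)&=\frac{n\bar\tau^2}4\left\{1+\frac{(\pi-3)\lambda}b+O(b^{-2})\right\},
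\end{align*}
and $R$ has excess kurtosis $2(\pi-3)\lambda^2/b+O(b^{-2})$.
\end{corollary}

\begin{proof}
Use (\ref{eq:localphi}) and replace sums by integrals, noting that $\Delta\le C/b$. The midpoint rule has error $O(\Delta)$ for $\phi|P_\lambda|$ and $O(\Delta^2)$ for the smooth integrands. Symmetry gives $\E y_R=0$. Orthogonality of the Hermite polynomials gives $\E H_2(y_R)=12\kappa\lambda+O(b^{-2})$ and $\E H_4(y_R)=24\kappa\lambda^2+O(b^{-2})$.
\end{proof}

\subsection{Multivariate Approximation}\label{sub:multi}

Consider the standardized (mean, median, remedian, remedian rank) vector
\[
\mathbf V=\begin{pmatrix}V_1\\V_2\\V_3\\V_4\end{pmatrix}\coloneqq\sqrt n\begin{pmatrix}\bar X_n-\mu\\2f(\bar\mu)(X_{(h)}-\bar\mu)\\2f(\bar\mu)(X_{(R)}-\bar\mu)\\2(R-h)/n\end{pmatrix}.
\]
Let $(G_1,G_2)$ be centered normal with variances $\sigma^2$ and $1$ and covariance $\eta$. For $Y$ independent of $(G_1,G_2)$ write
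\[
\mathbf G(Y)\coloneqq(G_1,\ G_2,\ G_2+Y,\ Y)^{\mathsf T}.
\]
In this notation, Theorem 3.6 of \citet{Labo} says that $\mathbf V\Longrightarrow\mathbf G(\bar\tau_kZ)$ when $k$ is fixed and $b\to\infty$.

\begin{theorem}\label{thm:main}
Under (\ref{eq:assume}) there is a constant $C$, depending only on $F$, such that for all $k\ge2$ and all odd $b\ge3$,
\[
\dK\big(\mathbf V,\mathbf G(\bar\tau W_b)\big)\le C\left(\frac1{b\tau^2}+\frac\tau{\sqrt n}+\delta_n\right).
\]
The right side is $O(b^{-1}(3/4)^{k/2}+\delta_n)$, and so tends to zero whenever $n\to\infty$. If $\E|X_1|^3<\infty$, the term $\delta_n$ may be dropped.
\end{theorem}

\begin{proof}
Appendix~\ref{app:main} derives the bound from Theorem~\ref{thm:local}. The last two sentences follow from Fact~\ref{fact:const}.
\end{proof}

\subsection{Exact Rates}\label{sub:sharp}

Neither of the first two terms in Theorem~\ref{thm:main} can be reduced.

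\begin{proposition}\label{prop:sharp}
Under (\ref{eq:assume}) there is a $b_0$ such that $\dK(\mathbf V,\mathbf G(\bar\tau W_b))\ge c/(b\tau^2)$ for all $b\ge b_0$ and $k\ge2$. If $f'(\bar\mu)$ exists and is nonzero, the distance is also at least $c\tau/\sqrt n$ for these $(k,b)$.
\end{proposition}

Replacing $W_b$ by a normal variable has the following cost.

\begin{corollary}\label{cor:normal}
Under (\ref{eq:assume}), for all $k\ge2$ and odd $b\ge3$,
\begin{align}
c/b&\le\dK\big(\mathbf V,\mathbf G(\bar\tau Z)\big)\le C(1/b+\delta_n),\label{eq:rate1}\\
c\min(1,k/b)&\le\dK\big(\mathbf V,\mathbf G(\bar\tau_kZ)\big)\le C\{\min(1,k/b)+\delta_n\}.\label{eq:rate2}
\end{align}
If $\E|X_1|^3<\infty$, the terms $\delta_n$ may be dropped. Furthermore, $R$ is at Kolmogorov distance at least $c/b$ from every nondegenerate normal law.
\end{corollary}

\begin{proof}
Appendix~\ref{app:sharp} proves both the proposition and the corollary.
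\end{proof}

Fixing $k$ in (\ref{eq:rate2}) recovers Labo's theorem. By the last sentence of the corollary, no other centering or scaling improves on the order $1/b$.

\section{Asymptotic Normality of Parallel Remedians}\label{sec:general}

We now run several remedians on dependent inputs. Section~\ref{sub:vec} gives their joint limit, and Section~\ref{sub:quant} applies it to quantile estimation.

\subsection{Remedians of Vector Components}\label{sub:vec}

Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d.\ in $\R^\ell$. Assume that the $j$th marginal CDF has a positive derivative $f_j$ at its median $\bar\mu_j$. Put
\[
e_{ij}\coloneqq\mathrm{sign}(X_{ij}-\bar\mu_j),\qquad\rho_{jl}\coloneqq\E[e_{1j}e_{1l}],\qquad A(\rho)\coloneqq\tfrac2\pi\arcsin\rho,
\]
and let $A_j$ be the $j$th iterate of $A$. Define $\mathbf V_1,\dots,\mathbf V_4\in\R^\ell$ by computing $V_1,\dots,V_4$ in each coordinate.

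Let $(\mathbf G_1,\mathbf G_2)$ be centered normal with the covariance matrix of $(\mathbf X_1,\mathbf e_1)$. Let $\mathbf Z_k$ be an independent centered normal vector with
\[
\mathrm{Cov}(Z_{kj},Z_{kl})=\frac{\tau_k^2A_{k-1}(\rho_{jl})-\rho_{jl}}{\bar\tau_k^2}.
\]
This is a correlation matrix by the Schur product theorem, since $\tau_k^2A_{k-1}(\rho)-\rho$ is a power series with nonnegative coefficients.

\begin{theorem}\label{thm:vector}
If $\E\|\mathbf X_1\|^2<\infty$, then
\[
\lim_{b\to\infty}\ \sup_{k\ge2}\ \dK\big((\mathbf V_1,\mathbf V_2,\mathbf V_3,\mathbf V_4),\ (\mathbf G_1,\mathbf G_2,\mathbf G_2+\bar\tau\mathbf Z_k,\bar\tau\mathbf Z_k)\big)=0.
\]
If $\mathbf V_1$ and $\mathbf G_1$ are omitted, no moment is needed. In particular, for fixed $k$ the vector $\mathbf Y$ of componentwise remedians satisfies
\begin{equation}\label{eq:vec}
b^{k/2}(\mathbf Y-\bar{\boldsymbol\mu})\Longrightarrow\mathcal N_\ell\left(\mathbf0,\ \left[\left(\frac\pi2\right)^{k-1}\frac{A_{k-1}(\rho_{jl})}{4f_jf_l}\right]_{j,l}\right).
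\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:vector}.
\end{proof}

Conjecture 4.2 of \citet{Labo} is (\ref{eq:vec}) with $\rho_{jl}$ in place of $A_{k-1}(\rho_{jl})$. Since $|A(\rho)|<|\rho|$ for $0<|\rho|<1$, we obtain the following.

\begin{corollary}
For $k\ge2$, the conclusion of that conjecture holds if and only if every $\rho_{jl}$ lies in $\{-1,0,1\}$.
\end{corollary}

\subsection{Several Quantiles at Once}\label{sub:quant}

The following construction is due to \citet{CL93} for one quantile and to \citet{Labo} for several. Fix $1\le K_1<\dots<K_\ell\le N$. Split $Nb^k$ observations from $F$ into blocks of size $N$, and feed the $K_j$th order statistic of each block to the $j$th remedian. Let $p_j$ and $\beta_j$ be the median and density of the uniform order statistic $U_{(K_j:N)}$. Suppose that $F$ has a positive derivative at each $\tilde\mu_j\coloneqq F^{-1}(p_j)$.

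\begin{corollary}
The $\ell$ outputs satisfy (\ref{eq:vec}) with $\bar\mu_j=\tilde\mu_j$, $f_j=\beta_j(p_j)F'(\tilde\mu_j)$ and
\[
\rho_{jl}=4\Pr\big(U_{(K_j:N)}\le p_j,\ U_{(K_l:N)}\le p_l\big)-1.
\]
For $j\ne l$ we have $0<\rho_{jl}<1$. Hence Conjecture 4.5 of \citet{Labo}, which predicts the limiting correlations $\rho_{jl}$, fails whenever $k\ge2$ and $\ell\ge2$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:vector} to the vectors of block order statistics. For $j<l$ we have $U_{(K_l:N)}=U_{(K_j:N)}+(1-U_{(K_j:N)})B$ with $B$ an independent beta variable. So $\Pr(U_{(K_l:N)}\le p_l\mid U_{(K_j:N)}=u)$ is less than $1$, is strictly decreasing on $(0,p_l)$, and vanishes afterwards. Its average over all $u$ is $1/2$. Its average given $u\le p_j$, which is $(1+\rho_{jl})/2$, therefore lies in $(1/2,1)$.
\end{proof}

\begin{example}
For $N=2$ and $(K_1,K_2)=(1,2)$ we have $p_2=1-p_1=2^{-1/2}$ and $\rho_{12}=8\sqrt2-11\approx0.314$. The limiting correlation is about $0.203$ for $k=2$ and $0.130$ for $k=3$.
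\end{example}

\section{Conclusions and Discussion}\label{sec:conc}

A single law, $\mathbf G(\bar\tau W_b)$, describes the mean, median, remedian and rank whenever the sample is large. The width alone determines the order of the distance to normality. The depth enters through the scale $\tau$, which departs from $(\pi/2)^{(k-1)/2}$ once $k$ is comparable to $b$. For parallel remedians, each added layer shrinks the correlations by the map $A$.

Theorem~\ref{thm:vector} gives no rate and does not cover bounded $b$. We have also not treated layers of unequal width, or sample sizes that are not powers of $b$.

\appendix

\section{Proof of Lemma~\ref{lem:strip}}\label{app:strip}

We begin with one real and one complex estimate. Both use the identity $L_j(z)=\psi(L_{j-1}(z/\theta))$, which gives
\begin{equation}\label{eq:prod}
L_j'(z)=\prod_{l=1}^j\left\{1-L_{j-l}(\theta^{-l}z)^2\right\}^m.
\end{equation}

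\begin{lemma}\label{lem:real}
For $j\ge0$ and $0\le z\le\theta^j$ we have $\tanh z\le L_j(z)\le\min(z,1)$. For $j\ge1$ and real $|z|\le\theta^j$,
\[
0\le L_j'(z)\le\exp\{-c\min(z^2,\sqrt b\,|z|)\}.
\]
The same bounds hold for $L$, with no upper restriction on $|z|$.
\end{lemma}

\begin{proof}
The upper bound on $L_j$ follows from $\psi(x)\le\min(\theta x,1)$ on $[0,1]$. For the lower bound let $g(x)\coloneqq(1-x^2)^{m+1}-1+\psi(x)^2$. Then $g(0)=g(1)=0$ and
\[
g'(x)=2(1-x^2)^m\{\theta\psi(x)-(m+1)x\}.
\]
The term in braces is concave on $[0,1]$ and vanishes at $0$, so once negative it stays negative. Hence $g\ge0$ on $[0,1]$. This says that $(\operatorname{artanh}\psi)'(x)\ge\theta/(1-x^2)$. Integrating and iterating gives $\operatorname{artanh}\psi_j(x)\ge\theta^j\operatorname{artanh}x\ge\theta^jx$, as required.

Keeping only the first factor of (\ref{eq:prod}) now gives $L_j'(z)\le\cosh(z/\theta)^{-2m}$. Use $\log\cosh t\ge c\min(t^2,|t|)$ and $\theta^2\asymp m$. For $L$, let $j\to\infty$.
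\end{proof}

\begin{lemma}\label{lem:complex}
We have $|L(v)|\le2|v|$ for complex $|v|\le1/8$. For real $z$ and complex $|v|\le\theta/8$,
\begin{equation}\label{eq:complex}
|L'(z+v)|\le\exp\left\{-\tfrac m2\tanh^2(z/\theta)+10|v|^2\right\}.
\end{equation}
\end{lemma}

\begin{proof}
We show by induction on $j$ that $|L_j(z+v)-L_j(z)|\le2|v|$ for real $|z|\le\theta^j$ and complex $|v|\le1/8$. This is clear for $j=0$. For real $|p|\le1$ and complex $d$,
\[
|1-(p+d)^2|\le1-p^2+2|p||d|+|d|^2\le\exp(-p^2/2+3|d|^2).
\]
Let $|v|\le\theta/8$, and apply this inequality to each factor of (\ref{eq:prod}) at $z+v$. Here $p=L_{j-l}(\theta^{-l}z)$, and $|d|\le2\theta^{-l}|v|$ by the induction hypothesis. Since $12m\sum_{l\ge1}\theta^{-2l}=12a\le10$, Lemma~\ref{lem:real} gives (\ref{eq:complex}) for $L_j'$. For $|v|\le1/8$ this bound is at most $e^{10/64}<2$, which closes the induction. Now let $j\to\infty$.
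\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strip}]
The function $L$ is odd and bounded by $1/4$ on $|z|\le1/8$. The functional equation shows that its cubic coefficient is $-a/3$. By Cauchy's estimates, $L(z)=z-az^3/3+O(|z|^5)$ on $|z|\le1/16$, uniformly in $b$. The claims about $\Lambda$ follow. Moreover, for $|z|\le\theta/16$,
\[
L'(z)=\prod_{l\ge1}\{1-L(\theta^{-l}z)^2\}^m
=\exp\left\{-az^2+\left(\frac{2a}3-\frac12\right)\frac{mz^4}{\theta^4-1}+O\!\left(\frac{|z|^6}{b^2}\right)\right\}.
\]
Put $z=\zeta/\sqrt{2a}$ and use Fact~\ref{fact:const}. For a small absolute $c_1>0$ and $|\zeta|\le2c_1\sqrt b$ we obtain
\[
q(\zeta)=\{1-3\kappa+O(b^{-2})\}\phi(\zeta)e^\Omega,\qquad
\Omega=\kappa\zeta^4+O\big(b^{-2}(|\zeta|^4+|\zeta|^6)\big).
\]
Choose $c_1$ so small that $|\Omega|\le C|\zeta|^4/b\le0.01|\zeta|^2$ on this disc. With $\zeta=x+iv$ in the disc,
\begin{equation}\label{eq:Dbound}
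|D(\zeta)|\le Cb^{-2}(1+|\zeta|)^8|\phi(\zeta)|e^{0.01|\zeta|^2}\le Cb^{-2}e^{-c|x|+0.52v^2}.
\end{equation}

Next let $|x|\ge c_1\sqrt b$, and choose an absolute $c_0\le c_1/8$ small enough that (\ref{eq:complex}) gives $|q|\le1$ on the disc of radius $4c_0\sqrt b$ about $x$. On the real diameter of that disc, Lemma~\ref{lem:real} gives $q\le e^{-c\sqrt b|x|}$. The two-constants theorem \citep[\S4.3]{R95}, applied in each half-disc, says that an analytic function bounded by $1$ on a disc and by $e^{-M}$ on a diameter is bounded by $e^{-cM}$ on the concentric disc of half the radius. Hence, for $|v|\le2c_0\sqrt b$,
\[
|q(x+iv)|\le e^{-c\sqrt b|x|}\le Cb^{-2}e^{-c|x|}.
\]
The function $\phi(1+\kappa P_1)$ obeys the same final bound there, since $|v|\le|x|/4$.

So the final bound in (\ref{eq:Dbound}) holds on the whole strip $|v|\le2c_0\sqrt b$. Cauchy's estimates on discs of radius $c_0$ give the bounds on $D^{(j)}$, and those on $q^{(j)}$ follow.
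\end{proof}

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

We first express $\Pr(R=r)$ as a ratio of Fourier integrals and then bound the integrands. Under $\Pr_x$, let $e_2,\dots,e_n$ be i.i.d.\ signs with mean $x$ and sum $S$. Let $\mathcal P$ be the event that the first input is pivotal, meaning that the iterated majority of $(e_1,e_2,\dots,e_n)$ changes with $e_1$. For $|t|<\pi/2$ put
\[
\chi(t)\coloneqq\cos t+ix\sin t,\quad
x(t)\coloneqq\frac{x\cos t+i\sin t}{\chi(t)},\quad
K(t)\coloneqq\{\chi(t)e^{-ixt}\}^{n-1}.
\]

\begin{lemma}\label{lem:ratio}
We have $\Pr_x(\mathcal P)=\psi_k'(x)/n$. For $1\le r\le n$ and $x=2(r-h)/(n-1)$,
\[
\Pr(R=r)={\Pr}_x\big(\mathcal P\mid S=(n-1)x\big)=\frac{\int_{-\pi/2}^{\pi/2}K(t)\psi_k'(x(t))\,dt}{n\int_{-\pi/2}^{\pi/2}K(t)\,dt}.
\]
\end{lemma}

\begin{proof}
The event $\mathcal P$ occurs exactly when, in each of the $k$ rounds, the other $2m$ members of the first block split evenly. So
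\[
{\Pr}_x(\mathcal P)=\prod_{j=0}^{k-1}\frac\theta b\{1-\psi_j(x)^2\}^m=\frac{\psi_k'(x)}n.
\]
The input $U_1$ is the remedian exactly when the signs of $U_1-U_i$, $i\ge2$, lie in $\mathcal P$. Given that $U_1$ has rank $r$, these signs are uniform subject to $S=2(r-h)$. By symmetry among the inputs, $\Pr(R=r)=n\Pr(U_1\text{ is the remedian and has rank }r)$, which gives the first equality.

For a sign $s$ we have $(1+xs)e^{its}=\chi(t)(1+x(t)s)$. Multiplying over coordinates and summing over $\mathcal P$ yields
\begin{equation}\label{eq:cf}
\E_x\big[e^{it(S-(n-1)x)}\mathbf1_{\mathcal P}\big]=K(t)\psi_k'(x(t))/n.
\end{equation}
Without the indicator the expectation is $K(t)$. Since $S-(n-1)x$ is an even integer, Fourier inversion gives the second equality.
\end{proof}

\begin{lemma}\label{lem:cf}
If $|x|\le b^{-1/2}$ and $|t|<\pi/2$, then $|K(t)|\le e^{-cnt^2}$ and
\[
|K(t)\psi_k'(x(t))|\le\psi_k'(x)\exp\{-c\min(nt^2,\sqrt n)\}.
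\]
\end{lemma}

\begin{proof}
The first bound follows from $|\chi(t)|^2=1-(1-x^2)\sin^2t$.

Let $J\coloneqq\lceil\sqrt b\rceil\ge2$, so that $2J-1\le b$. By Stirling's formula and $|x|\le b^{-1/2}$, the sum of a block of $b$ signs takes each of the values $\pm1,\pm3,\dots,\pm(2J-1)$ with probability at least $c/J$. Given the majority of the block, the law of its sum therefore dominates $c$ times the uniform law on $J$ consecutive odd integers.

The characteristic function of that uniform law has modulus $g(t)=|\sin Jt|/(J|\sin t|)$, and $1-g(t)\ge c\min(J^2t^2,1)$. Indeed, $g(t)\le1/2$ for $\pi/J\le|t|\le\pi/2$. For $|t|\le\pi/J$, keep the pairs with $|j-l|\le J/2$ in $1-g(t)^2=2J^{-2}\sum_{j,l=1}^J\sin^2((j-l)t)$. So the conditional characteristic function of the block sum has modulus at most $\exp\{-c\min(bt^2,1)\}$.

Now condition on $e_2,\dots,e_b$ and on the majorities of the other $n/b-1$ first-round blocks. This determines whether $\mathcal P$ occurs and leaves those blocks independent. The left side of (\ref{eq:cf}) thus has modulus at most $\Pr_x(\mathcal P)\exp\{-c(n/b-1)\min(bt^2,1)\}$. Finally, $n/b\ge\sqrt n\ge3$.
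\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The error allowed in (\ref{eq:local}) is $O(\eps b^{-1}e^{-c|y_r|})$. Only finitely many pairs $(k,b)$ have $\eps$ above any given constant, and for those (\ref{eq:local}) holds after enlarging the implied constant. So we may take $\eps$ small. Put
\[
s\coloneqq\bar\tau/\tau\in[10^{-1/2},1),\quad y\coloneqq y_r,\quad w\coloneqq sy,\quad T\coloneqq\eps^{-1/8}.
\]
Then $x\coloneqq2(r-h)/(n-1)=\omega wn/(n-1)$. Note that $e^{-cT}\le C\eps^2\le C\eps/b$. For $1\le r\le n$, Lemma~\ref{lem:real} gives
\begin{equation}\label{eq:decay}
\psi_k'(x)=\theta^kL_k'(\theta^kx)\le C\omega^{-1}e^{-c|w|}.
\end{equation}

\emph{Step 1: the range $|w|>T$.} It suffices to show that $\Pr(R=r)\le C\Delta e^{-c|w|}$, since every term of (\ref{eq:local}) is then within the allowed error. We may assume $1\le r\le n$. The value $(n-1)x$ is the mode of $S$, and $\mathrm{Var}_x(S)\le n$, so $\int K=\pi\Pr_x(S=(n-1)x)\ge c/\sqrt n$.

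If $|x|\le b^{-1/2}$, Lemmas~\ref{lem:ratio} and~\ref{lem:cf} give $\Pr(R=r)\le C\psi_k'(x)/n$, and (\ref{eq:decay}) gives the claim. Otherwise we use
\[
\Pr(R=r)\le C\sqrt n\,{\Pr}_x(\mathcal P)\le C\sqrt n\,\Delta e^{-c|w|}.
\]
In this case $|w|\ge c\theta^{k-1}\ge c\theta^{k/2}\ge cn^{1/8}$, because $\theta^4\ge b$. The exponential therefore absorbs the factor $\sqrt n$.

\emph{Step 2: the integrals for $|w|\le T$.} By Fact~\ref{fact:const}, $|x|\le2\omega T\le b^{-1/2}$. Substitute $t=u/\sqrt n=\omega u/\tau$, and first let $|u|\le T$. Then
\[
\Theta\coloneqq\omega^2(1+|w|+|u|)^4\le C\eps^{1/2},\qquad|u|/\tau\le\eps^{3/8}\sqrt b\le c_0\sqrt b/2.
\]
Taylor expansion gives $\log\{\chi(t)e^{-ixt}\}=-(1-x^2)t^2/2+O(|x||t|^3+t^4)$ and $x(t)=x+it+O((|x|+|t|)^3)$. Using $n^{-1/2}\le\omega$ and Lemma~\ref{lem:strip}, we get
\begin{gather*}
K(t)=e^{-u^2/2}\{1+O(\Theta)\},\qquad\Lambda'(x(t))=1+O(\Theta),\\
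\Lambda(x(t))/\omega=w+iu/\tau+O(\Theta).
\end{gather*}
By (\ref{eq:psiq}) and the bounds on $q$ and $q'$,
\[
\frac\omega2K(t)\psi_k'(x(t))=e^{-u^2/2}q(w+iu/\tau)+O\big(\Theta e^{-c|w|}e^{-u^2/2+0.55u^2/\tau^2}\big).
\]
Since $\tau^2\ge10/9$, the last exponential is at most $e^{-u^2/200}$. The error thus integrates over $|u|\le T$ to $O(\omega^2e^{-c|w|})$.

By Lemma~\ref{lem:cf} and (\ref{eq:decay}), the integral of the left side over $T<|u|<\pi\sqrt n/2$ has modulus at most
\[
Ce^{-c|w|}\big(e^{-cT^2}+\sqrt n\,e^{-c\sqrt n}\big)\le C\eps b^{-1}e^{-c|w|}.
\]
Here we used $1/n\le\omega^2\le C\eps/b$. In the same way,
\[
\sqrt n\int_{-\pi/2}^{\pi/2}K(t)\,dt=\sqrt{2\pi}\,\big\{1+O(\eps b^{-1}(1+|w|)^4)\big\},
\]
where the relative error is $O(\eps^{1/2})$. Since $2/(n\omega)=s\Delta$, Lemma~\ref{lem:ratio} gives
\begin{equation}\label{eq:heat}
\frac{\Pr(R=r)}\Delta=s\int_{-T}^Tq(w+iu/\tau)\phi(u)\,du+O(\eps b^{-1}e^{-c|w|}).
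\end{equation}

\emph{Step 3: evaluating (\ref{eq:heat}).} Write $q=\phi+\kappa(\phi^{(4)}+6\phi'')+D$. For the terms involving $\phi$, we may extend the integral to $\R$ within the allowed error. A Gaussian integral, followed by differentiation in $w$, gives
\[
s\int_\R\phi^{(j)}(w+iu/\tau)\phi(u)\,du=s^{-j}\phi^{(j)}(w/s).
\]
As $s^{-2}=\lambda$, these terms contribute $\phi(y)\{1+\kappa P_\lambda(y)\}$.

For $D$, Taylor's formula and Lemma~\ref{lem:strip} give
\[
D(w+iu/\tau)=D(w)+\frac{iu}\tau D'(w)+O\!\left(\frac{u^2}{b^2\tau^2}e^{-c|w|+0.54u^2/\tau^2}\right).
\]
The linear term integrates to zero. So $D$ contributes $sD(sy)+O(\eps b^{-1}e^{-c|y|})$. Since $1-s\le\tau^{-2}$, this equals $D(y)+O(\eps b^{-1}e^{-c|y|})$. Adding the two contributions and substituting the definition of $D$ gives (\ref{eq:local}).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first treat a deterministic rank and then average over $R$. We use the following form of the Berry--Esseen theorem \citep{CS01}: if $\xi_i$ are independent and centered with $\sum\E\xi_i^2=1$, then
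\begin{equation}\label{eq:BE}
\dK\Big(\sum\xi_i,\,Z\Big)\le4.1\sum\E\min(\xi_i^2,|\xi_i|^3).
\end{equation}

Assume without loss of generality that $\bar\mu=0$, and let $\mu_\pm\coloneqq\E[X_1\mid\pm X_1>0]$. Then $\eta=(\mu_+-\mu_-)/2$. The number $\varsigma^2\coloneqq\sigma^2-\eta^2$ is the average of the two conditional variances, and it is positive by (\ref{eq:assume}). So the CDF $\Phi_2$ of $(G_1,G_2)$ has bounded first and second derivatives. Put
\[
\Ub_r\coloneqq2\sqrt n\,(U_{(r)}-\tfrac12),\qquad d_r\coloneqq2(r-h)/\sqrt n,\qquad\nu_r\coloneqq\sqrt{|r-h|/n}.
\]

\begin{lemma}\label{lem:fixedr}
For $1\le r\le n$ and $t_1,t_2,t_3\in\R$, with $g_r\coloneqq t_3-t_2-d_r$,
\begin{multline*}
\big|\Pr(V_1\le t_1,\Ub_h\le t_2,\Ub_r\le t_3)-\Phi_2(t_1,t_2\wedge(t_3-d_r))\big|\\
\le C\big\{n^{-1/2}+\delta_n+\nu_r^2+\min(\nu_r,\nu_r^3/g_r^2)\big\},
\end{multline*}
where the minimum is read as $0$ if $r=h$.
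\end{lemma}

\begin{proof}
Suppose first that $j\coloneqq r-h\ge0$. Fix a small $c_2\in(0,1/4)$ such that $F^{-1}$ is Lipschitz on $I\coloneqq[\frac12-c_2,\frac12+c_2]$. We may assume that $n$ is large and $j/n\le c_2/2$, as the bound is trivial otherwise. Call an error \emph{negligible} if its expected absolute value is $O(n^{-1/2}+\delta_n+j/n)$.

\emph{Step 1: the two order statistics.} Write $u\coloneqq U_{(h)}$ and $v\coloneqq U_{(r)}=u+(1-u)Y$. Here $Y\sim\mathrm{Beta}(j,h-j)$ is independent of $u$, with $Y=0$ if $j=0$. Let $\xi\coloneqq\sqrt n(Y-j/h)$. Then
\begin{equation}\label{eq:xi}
\E\xi=0,\qquad\E\xi^4\le C\nu_r^4,\qquad\Ub_r=(1-Y)\Ub_h+d_r+\xi+O(n^{-1/2}),
\end{equation}
where the last term is deterministic. To see the moment bound, write $Y=\Gamma_j/\Gamma_h$, with $\Gamma_l$ a sum of $l$ standard exponentials. The variable $(Y-j/h)\Gamma_h=(\Gamma_j-j)-(j/h)(\Gamma_h-h)$ has fourth moment $O(j^2)$. Also $Y$ is independent of $\Gamma_h$, and $\E\Gamma_h^4\ge h^4$.

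Put $\alpha\coloneqq u-\frac12$, $\beta\coloneqq v-\frac r{n+1}$ and $\gamma\coloneqq|\alpha|+|\beta|+(j+1)/n$. Since $\E\alpha^2,\E\beta^2\le1/n$, we have $u,v\in I$ outside an event of probability $O(1/n)$, which we may disregard.

\emph{Step 2: the mean given $(u,v)$.} The other observations form three independent samples, of sizes $h-1$, $j-1$ and $n-r$. Their laws are the images under $F^{-1}$ of the uniform laws on $(0,u)$, $(u,v)$ and $(v,1)$. Their means are
\[
\mu_1=\mu_-+O(\gamma),\qquad\mu_2=O(\gamma),\qquad\mu_3=\mu_++O(\gamma).
\]
(If $j=0$, the middle sample is absent and we set $\mu_2=0$.) We have exactly $\mu=u\mu_1+(v-u)\mu_2+(1-v)\mu_3$. Therefore
\begin{align*}
\E[n\bar X_n\mid u,v]&=h\mu_1+j\mu_2+(n+1-r)\mu_3+O(1)\\
&=(n+1)\{\mu-\alpha\mu_1+(\alpha-\beta)\mu_2+\beta\mu_3\}+O(1).
\end{align*}
Using $\beta-\alpha=\xi/(2\sqrt n)-\alpha Y$, we obtain
\[
\E[V_1\mid u,v]=\eta\Ub_h+\tfrac12\mu_+\xi+O\big(\sqrt n(|\alpha|+|\beta|)\gamma+\sqrt n|\alpha|Y+n^{-1/2}\big),
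\]
and this remainder is negligible. Likewise $\mathrm{Var}(V_1\mid u,v)=\varsigma^2+O(\gamma)$, which exceeds $\varsigma^2/2$ if $c_2$ is small.

The two outer laws have density at most $4$ with respect to $F$, and the middle law has bounded support. So the right side of (\ref{eq:BE}), applied conditionally, is $O(\delta_n+n^{-1/2})$. Up to a negligible error,
\[
\Pr(V_1\le t_1\mid u,v)=\Phi\big((t_1-\eta\Ub_h-\tfrac12\mu_+\xi)/\varsigma\big).
\]

\emph{Step 3: replacing $\Ub_h$.} This variable is independent of $Y$ and has density proportional to $(1-z^2/n)_+^{(n-1)/2}$. It is therefore within $O(1/n)$ of $G_2$ in total variation. Also $\sup_t|\Phi(t/(1-Y))-\Phi(t)|\le CY$, which is negligible. By (\ref{eq:xi}), the probability in the lemma equals, up to a negligible error,
\begin{equation}\label{eq:beforeTaylor}
\E\,\Phi_2\big(t_1-\tfrac12\mu_+\xi,\ t_2+\min(0,g_r-\xi)\big).
\end{equation}

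\emph{Step 4: removing $\xi$.} We have
\[
\min(0,g_r-\xi)=\min(0,g_r)-\xi\mathbf1_{\{g_r<0\}}+O\big(|\xi|\mathbf1_{\{|\xi|\ge|g_r|\}}\big).
\]
Expand $\Phi_2$ to second order. The terms linear in $\xi$ have mean zero. So (\ref{eq:beforeTaylor}) differs from $\Phi_2(t_1,t_2+\min(0,g_r))$ by at most
\[
C\E\xi^2+C\E\big[|\xi|\mathbf1_{\{|\xi|\ge|g_r|\}}\big]\le C\nu_r^2+C\min(\nu_r,\nu_r^3/g_r^2).
\]

For $r<h$, put $j\coloneqq h-r$, write $U_{(r)}=(1-Y)U_{(h)}$ with $Y\sim\mathrm{Beta}(j,h-j)$ independent of $U_{(h)}$, and set $\xi\coloneqq-\sqrt n(Y-j/h)$. Then (\ref{eq:xi}) still holds. The computation in Step 2 gives $\mu_-$ in place of $-\mu_+$ in the first argument of (\ref{eq:beforeTaylor}), and the rest is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $R$ is independent of the order statistics, we may average Lemma~\ref{lem:fixedr} over its law. By (\ref{eq:localq}), $\Pr(R=r)\le C\Delta e^{-c|y_r|}$. Also $\nu_r^2\le\omega|y_r|$, so $\E\nu_R^2\le C\omega$. The numbers $g_r$ form a progression with step $2/\sqrt n$, and $\Delta\le C/\sqrt n$. Hence
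\[
\E\min\left(\nu_R,\frac{\nu_R^3}{g_R^2}\right)\le C\Delta\sum_r\min\left(\omega^{1/2},\frac{\omega^{3/2}}{g_r^2}\right)\le C\Delta(\omega^{1/2}+\sqrt n\,\omega)\le C\omega.
\]
It follows that
\[
\Pr(V_1\le t_1,\Ub_h\le t_2,\Ub_R\le t_3,V_4\le t_4)=\E M(y_R)+O(\omega+\delta_n),
\]
where $M(y)\coloneqq\Phi_2(t_1,t_2\wedge(t_3-\bar\tau y))\mathbf1_{\{\bar\tau y\le t_4\}}$.

Let $I_r$ be the interval of length $\Delta$ centered at $y_r$. By (\ref{eq:localq}) and the bound on $q'$,
\[
\sum_r|\Pr(R=r)-\Pr(W_b\in I_r)|\le C(\eps+\Delta).
\]
The function $M$ varies by $O(n^{-1/2})$ on each $I_r$, except for the interval containing its jump, which has $W_b$-probability $O(\Delta)$. So $\E M(y_R)=\E M(W_b)+O(\eps+\omega)$. We have shown that
\begin{equation}\label{eq:unif}
\dK\big((V_1,\Ub_h,\Ub_R,V_4),\mathbf G(\bar\tau W_b)\big)\le C(\eps+\omega+\delta_n).
\end{equation}

It remains to return to the scale of the data. Put
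\begin{equation}\label{eq:star}
t^*\coloneqq2\sqrt n\left\{F\!\left(\bar\mu+\frac t{2f(\bar\mu)\sqrt n}\right)-\frac12\right\}.
\end{equation}
Then $\{V_2\le t\}=\{\Ub_h\le t^*\}$ and $\{V_3\le t\}=\{\Ub_R\le t^*\}$. By (\ref{eq:unif}), it suffices to show that $G_2$ and $G_2+\bar\tau W_b$ each fall between $t$ and $t^*$ with probability $O(\omega)$.

The density of $G_2+\bar\tau W_b$ at $z$ is at most $C\tau^{-1}e^{-c|z|/\tau}$. For a small $c_3>0$ and $|t|\le c_3\sqrt n$, (\ref{eq:assume}) gives $|t^*-t|\le Ct^2/\sqrt n\le|t|/2$. The probability is then at most $C\tau^{-1}e^{-c|t|/\tau}t^2/\sqrt n\le C\omega$. For $|t|>c_3\sqrt n$, monotonicity shows that $t$ and $t^*$ have the same sign and modulus at least $c_3\sqrt n/2$. The probability is then at most $Ce^{-c/\omega}\le C\omega$. The same argument, with $1$ in place of $\tau$, handles $G_2$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:sharp} and Corollary~\ref{cor:normal}}\label{app:sharp}

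Let $y\in\Delta(\mathbb Z+\frac12)$. Sum (\ref{eq:local}) and (\ref{eq:localphi}) over $y_r<y$. The midpoint rule has error $O(\Delta^2)=O(\eps/b)$, so
\begin{align}
\Pr(y_R\le y)&=\Pr(W_b\le y)-\kappa\phi(y)\{(\lambda^2-1)H_3(y)+6(\lambda-1)y\}+O(\eps/b),\label{eq:cdfq}\\
\Pr(y_R\le y)&=\Phi(y)-\kappa\phi(y)\{\lambda^2H_3(y)+6\lambda y\}+O(b^{-2}).\label{eq:cdfphi}
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For large $b$, take $y\in[2,3]$ in (\ref{eq:cdfq}). Both terms in braces are positive, and $\kappa(\lambda-1)\ge c\eps$. This proves the first claim.

For the second, the law of $G_2+\bar\tau W_b$ is symmetric and continuous, so the values of its CDF at $\pm\tau$ sum to $1$. On the other hand, (\ref{eq:cdf}) and (\ref{eq:star}) give
\[
\Pr(V_3\le\tau)+\Pr(V_3\le-\tau)-1=\tfrac12\{\psi_k(x_+)-\psi_k(x_-)\},
\]
where $x_\pm=\omega\pm\{f'(\bar\mu)/(4f(\bar\mu)^2)+o(1)\}\omega^2$ as $\omega\to0$. Recall that $\omega\le C/b$. For large $b$, (\ref{eq:psiq}) and Lemma~\ref{lem:strip} give $\psi_k'\ge c/\omega$ on $[0,2\omega]$. So the displayed quantity has modulus at least $c\omega$.
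\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:normal}]
Lemma~\ref{lem:strip} gives $\int|q-\phi|\le C/b$. Together with Theorem~\ref{thm:main}, this proves the upper bound in (\ref{eq:rate1}). Under a third moment, $\delta_n\le C/\sqrt n\le C/b$.

We next prove the last sentence of the corollary, which implies the lower bound in (\ref{eq:rate1}). Let $b$ be large. For $y\in\Delta(\mathbb Z+\frac12)$ with $|y|\le3$, (\ref{eq:cdfphi}) gives
\[
\Phi^{-1}(\Pr(y_R\le y))=y-\kappa\{\lambda^2H_3(y)+6\lambda y\}+O(b^{-2}).
\]
Take three equally spaced such points within $O(\Delta)$ of $0$, $1$ and $2$. The second difference of the left side over them is $-6\kappa\lambda^2+O(b^{-2})$, which has modulus at least $c/b$. For a normal CDF the corresponding second difference is zero. Since $\Phi^{-1}$ is Lipschitz on compact subsets of $(0,1)$, the two CDFs differ by at least $c/b$ at one of the three points.

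Finitely many $b$ remain. For each, $\dK(y_R,W_b)\to0$ as $k\to\infty$ by (\ref{eq:localq}). The law of $W_b$ is not normal. Indeed, by Picard's theorem $L$ takes one of the values $\pm1$, so $L'(\theta z)=(1-L(z)^2)^mL'(z)$ shows that $q$ has a complex zero, whereas a normal density has none. Weak limits of normal laws are normal, so $W_b$ is at positive distance from the whole normal family. This covers all but finitely many pairs $(k,b)$. For each of those, the distance is at least half the largest atom of $R$.

Finally, Fact~\ref{fact:const} gives
\[
\log\frac{\tau_k^2}{\tau^2}=k\log\frac{\pi\theta^2}{2b}+\log\frac{4a}\pi,
\]
whose modulus lies between $ck/b-C/b$ and $Ck/b$. Since $\tau^2,\tau_k^2\ge10/9$, the quantity $d\coloneqq|\log(\bar\tau_k^2/\bar\tau^2)|$ lies between $1$ and $10$ times that modulus. The total variation and Kolmogorov distances between $\bar\tau Z$ and $\bar\tau_kZ$ are both $\asymp\min(1,d)$. This gives the upper bound in (\ref{eq:rate2}). As $\dK(V_4,\bar\tau Z)\le C/b$ by (\ref{eq:cdfphi}), it also gives the lower bound $c\min(1,k/b)-C/b$. A suitable convex combination of this with the lower bound $c/b$ completes the proof.
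\end{proof}

\section{Proof of Theorem~\ref{thm:vector}}\label{app:vector}

We use two standard facts.

\begin{fact}[\citealp{B66}]\label{fact:bahadur}
If $S_1,\dots,S_N$ are i.i.d.\ uniform on $(-1,1)$ and $N\to\infty$ through odd values, then
\[
\sqrt N\,\mathrm{median}(S_1,\dots,S_N)=N^{-1/2}\sum_{i=1}^N\mathrm{sign}(S_i)+o_P(1).
\]
\end{fact}

\begin{fact}\label{fact:stab}
Take $b$ i.i.d.\ pairs of unbiased signs with correlation $\rho$, and let $\mathrm{St}_b(\rho)$ be the correlation of the two majorities. Then $\mathrm{St}_b\to A$ uniformly on $[-1,1]$. Both $|\mathrm{St}_b(\rho)|$ and $|A(\rho)|$ are at most $(3|\rho|+|\rho|^3)/4$.
\end{fact}

\begin{proof}
The function $\mathrm{St}_b$ is an odd polynomial whose coefficients are the Fourier weights of majority \citep[Chapters 2 and 5]{OD14}. They are nonnegative and sum to $1$, and the linear one is $\theta^2/b\le3/4$. This gives the bound. Pointwise convergence follows from the central limit theorem and Sheppard's formula. It is uniform because the functions are increasing and the limit is continuous.
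\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vector}]
It suffices to consider sequences with $b\to\infty$ along which $k$ is constant or tends to infinity. Write $X_{ij}=F_j^{-1}(U_{ij})$, where $F_j$ is the $j$th marginal CDF and the vectors $\mathbf U_i$ are i.i.d.\ with uniform marginals. Split the sample into the $b$ groups of size $n'\coloneqq b^{k-1}$ that feed the last round. Let $\zeta_{gj}$ be the iterated majority of the signs $e_{ij}$ in group $g$. Put $\tau_*\coloneqq(b/\theta^2)^{(k-1)/2}$, so that $\tau^2/\tau_*^2=b/(2a\theta^2)\to1$.

\emph{Step 1: linearization.} Fix a coordinate and drop $j$. Let $S\coloneqq2U_{(R)}-1$, and let $S_g$ be the remedian of the $2U_i-1$ in group $g$. By (\ref{eq:cdf}) at depth $k-1$, the $\psi_{k-1}(S_g)$ are i.i.d.\ uniform on $(-1,1)$. Their signs are the $\zeta_g$ and their median is $\psi_{k-1}(S)$. Fact~\ref{fact:bahadur} gives
\[
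\sqrt b\,L_{k-1}(\theta^{k-1}S)=b^{-1/2}\sum_g\zeta_g+o_P(1),
\]
with a remainder whose law does not depend on $k$. Since $\tanh|z|\le|L_{k-1}(z)|\le|z|$, we may replace the left side by $\sqrt b\,\theta^{k-1}S=\Ub_R/\tau_*$.

Fact~\ref{fact:bahadur} also applies to $\Ub_h$. Differentiability at the median gives $V_2=\Ub_h(1+o_P(1))$ and $V_3=\Ub_R(1+o_P(1))$. Given $R$, the difference $\Ub_R-\Ub_h$ has mean $V_4+O(n^{-1/2})$ and variance at most $4|R-h|/n$. By (\ref{eq:localq}), $\E|R-h|/n\le C\omega\to0$. Altogether,
\begin{gather*}
\mathbf V_2=n^{-1/2}\sum_i\mathbf e_i+o_P(1),\qquad
\mathbf V_3/\tau=b^{-1/2}\sum_g\boldsymbol\zeta_g+o_P(1),\\
\mathbf V_4/\tau=(\mathbf V_3-\mathbf V_2)/\tau+o_P(1).
\end{gather*}

\emph{Step 2: covariances.} Let $\mathbf T_g$ be $n'^{-1/2}$ times the sum of $(\mathbf X_i-\boldsymbol\mu,\mathbf e_i)$ over group $g$. Then
\[
(\mathbf V_1,\mathbf V_2,\mathbf V_3/\tau)=b^{-1/2}\sum_{g=1}^b(\mathbf T_g,\boldsymbol\zeta_g)+o_P(1),
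\]
with i.i.d.\ summands. The vector $\mathbf T_1$ converges in law to $(\mathbf G_1,\mathbf G_2)$ and has the same second moments. Hence $\|\mathbf T_1\|^2$ is uniformly integrable, and Lindeberg's condition holds.

Each input is pivotal for its group with probability $(\theta/b)^{k-1}$. So $\E[\zeta_{1j}\mid\mathbf X_i]=(\theta/b)^{k-1}e_{ij}$ for $i$ in group $1$, which gives
\[
\mathrm{Cov}(\mathbf T_1,\boldsymbol\zeta_1)=\tau_*^{-1}\,\mathrm{Cov}\big((\mathbf G_1,\mathbf G_2),\mathbf G_2\big).
\]
The law of a pair of unbiased signs is determined by its correlation. Thus $\E[\zeta_{1j}\zeta_{1l}]$ is the $(k-1)$st iterate of $\mathrm{St}_b$ at $\rho_{jl}$.

\emph{Step 3: the limit.} Suppose $k$ is constant. By Fact~\ref{fact:stab}, $(\mathbf V_1,\mathbf V_2,\mathbf V_3)$ converges to a normal vector $(\mathbf G_1,\mathbf G_2,\mathbf G_3)$. Here $\mathbf G_3$ has covariances $\tau_k^2A_{k-1}(\rho_{jl})$, and $\mathbf G_3-\mathbf G_2$ is uncorrelated with $(\mathbf G_1,\mathbf G_2)$. So $\mathbf G_3-\mathbf G_2$ is an independent copy of $\bar\tau_k\mathbf Z_k$, and $\bar\tau\to\bar\tau_k$. This also gives (\ref{eq:vec}).

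Suppose instead that $k\to\infty$, so that $\tau\to\infty$. By Fact~\ref{fact:stab}, both $\E[\zeta_{1j}\zeta_{1l}]$ and $\mathrm{Cov}(Z_{kj},Z_{kl})$ tend to $\rho_{jl}\mathbf1_{\{|\rho_{jl}|=1\}}$. Let $\mathbf Z_\infty$ be an independent centered normal vector with these covariances. Then $(\mathbf V_1,\mathbf V_2,\mathbf V_3/\tau,\mathbf V_4/\tau)$ converges to $(\mathbf G_1,\mathbf G_2,\mathbf Z_\infty,\mathbf Z_\infty)$, and so does the approximating vector under the same scaling.

In both cases, dividing the last two blocks by $\tau$ leaves $\dK$ unchanged and gives the two vectors a common weak limit. That limit has continuous marginals, hence a continuous CDF, so both CDFs converge to it uniformly. The second moment was used only for $\mathbf V_1$.
\end{proof}

\end{document}
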